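\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip{\bf \emph{#1 -}}}
\newcommand{\stat}[1]{\smallskip{\bf #1.}}
\newcommand{\eop}{\hfill$\square$\smallskip}

\begin{document}

\title{Minimal information of currents and entropy production in finite Markov steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The detailed fluctuation theorem limits the Shannon information of the entropy production $\Sigma$ from above. We prove limits from below, for every current $J$ of a stationary continuous-time Markov process on a finite network in which each transition has a reverse. They hold for all rates and all observation times. The network enters only through the largest value $D$ that the current accumulates along a simple path or cycle. First, the probability of finding $J$ within a distance $D$ of a value $y$ is at most $CD\sqrt{1+\av{\Sigma}}/|y|$, with $C$ an absolute constant. Second, let $J$ be read with Gaussian noise of width $w\geq D$. Then the differential entropy of the reading, minus the mean logarithm of its modulus, is at least the value for a drifting Brownian particle with the same $\av{\Sigma}$, up to an error that depends only on $D/w$ and vanishes with it. This is an entropic form of the thermodynamic uncertainty relation. The Brownian value is optimal for each $\av{\Sigma}$. On every network, the resolution $D$ is optimal up to a constant factor for bounds that hold for all rates.
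\end{abstract}
\maketitle

\head{Introduction} Two general results govern the noise of a small system in a steady state. One is the detailed fluctuation theorem (DFT), $P(\Sigma)=e^{\Sigma}P(-\Sigma)$, for the entropy production $\Sigma$ \cite{Seifert,Merhav}. The other is the thermodynamic uncertainty relation (TUR),
\begin{equation}
\label{TUR}
\frac{\mathrm{var}(J)}{\av{J}^2}\geq\frac{2}{\av{\Sigma}},
\end{equation}
obeyed at any time by the currents $J$ of a Markov jump process \cite{Barato,Gingrich,PRS,Horowitz}.

Salazar \cite{Salazar} proposed to measure this uncertainty by Shannon's entropy, or information, in place of the variance. He deduced from the DFT the largest information that $\Sigma$ can have at a given mean, and pointed out that the dynamics should impose further constraints. An uncertainty relation requires the opposite inequality, a \emph{smallest} information. The TUR does not supply one, because a distribution made of a few sharp peaks can have any variance. Hasegawa and Nishiyama \cite{HN} obtained the lower bound $\ln 2-\av{\Sigma}$ for time-antisymmetric observables that never vanish. It comes from the randomness of the sign, so it never guarantees more than one bit.

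Here we ask how sharply peaked a current can be at a given dissipation. Consider a continuous-time Markov chain on a finite connected simple graph, with rates $k_{xx'}>0$ in both directions of each link. It starts in its stationary distribution $\pi$ and runs for a time $T$. With fluxes $F_{xx'}=\pi_xk_{xx'}$, put
\begin{equation}
J=\sum_{\text{jumps}}d_{xx'},\qquad \Sigma=\sum_{\text{jumps}}\ln\frac{F_{xx'}}{F_{x'x}},
\end{equation}
where the increments $d_{xx'}=-d_{x'x}$ are not all zero. Let $d(\gamma)$ be the sum of the increments along $\gamma$, and define the \emph{quantum} of the current,
\begin{equation}
\label{D}
D=\max\{|d(\gamma)|:\gamma\text{ a simple path or cycle}\}.
\end{equation}
If $J$ counts the net crossings of one link, then $D=1$, however large the network. All results below refer to this setting.

\stat{Theorem 1} \emph{There is an absolute constant $C$ such that, for all $\ell\geq D$ and $y\neq0$,}
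\begin{equation}
\label{point}
P(|J-y|\leq\ell)\leq\frac{C\ell\sqrt{1+\av{\Sigma}}}{|y|}.
\end{equation}
\emph{Hence $H[J]=-\sum_yP(J=y)\ln P(J=y)$ satisfies}
\begin{equation}
\label{shannon}
H[J]\geq\Big\langle\ln^+\frac{|J|}{CD\sqrt{1+\av{\Sigma}}}\Big\rangle .
\end{equation}

To state the sharp form, let a meter of resolution $w$ return $Y=J+wZ$, with $Z$ an independent standard Gaussian. If $h$ denotes differential entropy, then
\begin{equation}
\Lambda[Y]=h[Y]-\av{\ln|Y|}
\end{equation}
is the entropy of the pair $(\mathrm{sgn}\,Y,\ln|Y|)$. Like the left side of (\ref{TUR}), it does not depend on the unit of the current. For the displacement of a uniformly driven Brownian particle with mean entropy production $S$, it equals
\begin{equation}
\Lambda_G(S)=\Lambda\big[\sqrt{S/2}+Z\big],
\end{equation}
which is $\frac12\ln(4\pi e/S)+o(1)$ for large $S$. Our main result says that this value is the minimum.

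\stat{Theorem 2} \emph{There is a universal bounded function $\delta$ on $(0,1]$, with $\delta(r)\to0$ as $r\to0$, such that for all $w\geq D$}
\begin{equation}
\label{main}
\Lambda[J+wZ]\geq\Lambda_G(\av{\Sigma})-\delta(D/w).
\end{equation}

The error does not depend on the time, the number of states, the relaxation rate or the distance from equilibrium. Neither the function $\Lambda_G$ nor the scale $D$ can be improved.

\stat{Theorem 3} \emph{(i) For each $S\geq0$ and each ratio $w/D\geq1$, there are three-state rings with $\av{\Sigma}=S$ along which $\limsup\Lambda[Y]\leq\Lambda_G(S)$.}

\emph{(ii) For every network, every choice of increments and every $w\leq D$, there are rates with $\Sigma=0$ such that $P(J=y)\geq1/5$ for some $|y|\geq D/2$, and $\Lambda[Y]\leq C-\frac12\ln(D/w)$.}
\smallskip

Anticoncentration bounds for Markov chains are known with constants that depend on a spectral gap \cite{Rao}. We know of no earlier one controlled by dissipation.

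The proofs rest on two lemmas. The first extends the splitting $\Sigma=\sigma\varepsilon$ into a sign and a modulus, used in \cite{Salazar}, to one independent sign for each loop of the trajectory. It is a short consequence of Viennot's theory of heaps \cite{Viennot}. Reversal of individual cycles, and the resulting binomial statistics of cycle counts, appear in \cite{Jia,PGJ,PFE}. This lemma suffices near equilibrium, but strongly driven cycles have almost deterministic signs.

The second lemma covers that regime and is the main new ingredient. It is a TUR for nonlinear functions of a current. It uses the perturbation that rescales steady currents \cite{Gingrich,Horowitz,DS} and the decomposition into cycles aligned with them \cite{PBS}, but perturbs only a selected set of cycles.

\head{Formalism} The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We abbreviate
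\begin{equation*}
S=\av{\Sigma},\qquad\rho=\sqrt{1+S},\qquad h_0=\tfrac12\ln(2\pi e).
\end{equation*}
For a directed edge $e$ with reverse $\bar e$, let $j_e=F_e-F_{\bar e}$ and $\tau_e=F_e+F_{\bar e}$. Let $E$ contain one orientation of each link, chosen so that $j_e\geq0$. Then
\begin{equation}
\label{pseudo}
S=T\sum_{e\in E}j_e\ln\frac{F_e}{F_{\bar e}}\geq2T\sum_{e\in E}\frac{j_e^2}{\tau_e}.
\end{equation}

We also need $\lambda(z)=\av{\ln|z+Z|}$, in terms of which $\Lambda_G(S)=h_0-\lambda(\sqrt{S/2})$. The variable $(z+Z)^2$ is chi-square with $2N+1$ degrees of freedom, where $N$ is Poisson with mean $z^2/2$. Thus $2\lambda(z)=\ln2+\av{\psi_0(N+\frac12)}$, with $\psi_0$ the digamma function. As $\psi_0$ is increasing and concave, $\lambda$ is an increasing concave function of $z^2$. Moreover $\lambda'(z)=z\av{(2N+1)^{-1}}$ is bounded, and $\lambda(z)-\ln z\to0$ as $z\to\infty$.

\stat{Lemma 1 (independent signs)} \emph{There is a discrete function $\mathcal H$ of the trajectory such that, given $\mathcal H$,}
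\begin{equation}
J=\sum_i\sigma_id_i,\qquad\Sigma=\sum_i\sigma_i\varepsilon_i .
\end{equation}
\emph{The sums are finite, the numbers $\varepsilon_i\geq0$ and $d_i\in[-D,D]$ are fixed by $\mathcal H$, and the signs $\sigma_i=\pm1$ are independent with probabilities $e^{\sigma_i\varepsilon_i/2}/[2\cosh(\varepsilon_i/2)]$.}

\emph{Proof.} A heap is a finite sequence of oriented simple cycles of length at least two, up to interchanges of neighbors with no common vertex. A cycle is maximal if such interchanges can bring it to the end. Viennot's theorem \cite{Viennot} (see also Appendix A of \cite{Helmuth}) states that chronological loop erasure is a bijection from finite walks onto pairs made of a simple path and a heap whose maximal cycles all meet that path. The bijection preserves the multiset of directed edges.

Apply this to the sequence $x_0,\dots,x_n$ of visited states, and let $\mathcal H$ be the pair with all orientations forgotten, including that of the path. Whether two pieces meet does not depend on their orientations. Hence the walks with a given $\mathcal H$ correspond exactly to the free choices of an orientation for each piece. Two-cycles and a one-vertex path contribute nothing to $J$ or $\Sigma$ and are ignored.

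The probability of the walk is
\begin{equation*}
W\,e^{\Sigma/2}\sqrt{\pi_{x_0}\pi_{x_n}}\prod_{i<n}\sqrt{k_{x_ix_{i+1}}k_{x_{i+1}x_i}},
\end{equation*}
where $W$, the integral over the sojourn times, is a symmetric function of $x_0,\dots,x_n$. Every factor except $e^{\Sigma/2}$ is fixed by $\mathcal H$. Give piece $i$ a reference orientation in which it contributes $\varepsilon_i\geq0$ to $\Sigma$, and let $d_i$ be its contribution to $J$. Then $e^{\Sigma/2}=\prod_ie^{\sigma_i\varepsilon_i/2}$, which proves the claim. \eop

Let $t_i=\tanh(\varepsilon_i/2)$ and $v_i=d_i^2(1-t_i^2)$. Given $\mathcal H$, the mean and variance of $J$ and the mean of $\Sigma$ are
\begin{equation*}
m=\sum_id_it_i,\qquad v=\sum_iv_i,\qquad s=\sum_i\varepsilon_it_i,
\end{equation*}
and $\av{s}=S$. For $0<\alpha\leq1$ we have
\begin{equation}
\label{mean}
|m|\leq(1+\alpha^2)\sqrt{vs/2}+Ds/\alpha .
\end{equation}
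Indeed, the terms with $\varepsilon_i>\alpha$ add up to at most $Ds/\alpha$. For the others, use the Cauchy--Schwarz inequality with $t_i^2/(1-t_i^2)=\frac12t_i\sinh\varepsilon_i\leq\frac12(1+\alpha^2)\varepsilon_it_i$.

The function $\chi(\theta)=\av{e^{i\theta J}|\mathcal H}$ obeys, for $|\theta|\leq1/D$,
\begin{equation}
\label{chi}
\begin{split}
|\chi'(\theta)|&\leq C(|m|+v|\theta|)\,e^{-cv\theta^2},\\
|\chi''(\theta)|&\leq C(m^2+v+v^2\theta^2)\,e^{-cv\theta^2}.
\end{split}
\end{equation}
To see this, write $\chi=e^{i\theta m}\prod_i\chi_i$ with centered factors. They satisfy $|\chi_i|^2=1-(1-t_i^2)\sin^2(\theta d_i)\leq e^{-2cv_i\theta^2}$, $|\chi_i'|\leq v_i|\theta|$ and $|\chi_i''|\leq v_i$. Omitting one or two factors from the product costs only a constant, since $v_i\theta^2\leq1$.

\stat{Lemma 2 (nonlinear TUR)} \emph{Let $f(y)=\int e^{i\theta y}\mu(d\theta)$ be real, where $\mu$ is a complex measure on $[-\Theta,\Theta]$ of total variation $\|\mu\|$, and $\Theta D\leq1$. Then}
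\begin{multline}
\label{nonlinear}
|\av{Jf'(J)}|\leq\sqrt{S/2}\;\av{f(J)^2}^{1/2}\\
+\|\mu\|\big(9+6\sqrt{\Theta DS}\big).
\end{multline}

\emph{Proof. Step 1: energy estimates.} Fix $0<|\theta|\leq\Theta$. Let $X_t$ be the state at time $t$, and define
\begin{align*}
a_t(x)&=\av{e^{i\theta J_{[0,t]}}|X_t=x},\\
b_t(x)&=\av{e^{i\theta J_{[t,T]}}|X_t=x},
\end{align*}
where $J_I$ is the current accumulated during $I$. Both have modulus at most one. For $e=(x,x')$ put $\omega_e=e^{i\theta d_e}$ and
\begin{equation*}
\nabla_ea=a(x')-\omega_ea(x),\quad\nabla_eb=\omega_eb(x')-b(x).
\end{equation*}
The moduli of these differences do not change when $e$ is reversed. Using stationarity, the Kolmogorov equations read
\begin{align*}
\pi_x\partial_ta(x)&=-\sum_{e\text{ into }x}F_e\nabla_ea,\\
\pi_x\partial_tb(x)&=-\sum_{e\text{ out of }x}F_e\nabla_eb .
\end{align*}
Using stationarity again, $\partial_t\sum_x\pi_x|a(x)|^2=-\sum_E\tau_e|\nabla_ea|^2$, and the same holds for $b$ with the opposite sign.

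Let $\|\cdot\|$ be the norm of $L^2([0,T],dt)$ and set $g_e=\|\nabla_ea\|+\|\nabla_eb\|$. Integration over time, followed by Cauchy--Schwarz and (\ref{pseudo}), gives
\begin{equation}
\label{energy}
\sum_E\tau_eg_e^2\leq4,\qquad\sqrt T\sum_Ej_eg_e\leq\sqrt{2S}.
\end{equation}

Let $N_e$ count the jumps along $e=(x,x')$, and let $T_x$ be the time spent in $x$. Put $Q(x)=\int a(x)b(x)\,dt$. The Markov property yields $\av{T_xe^{i\theta J}}=\pi_xQ(x)$ and $\av{N_ee^{i\theta J}}=F_e\int a(x)\omega_eb(x')\,dt$. Therefore
\begin{equation}
\label{counts}
\begin{split}
\av{N_ee^{i\theta J}}&=F_e\Big[Q(x)+\int a(x)\nabla_eb\,dt\Big]\\
&=F_e\Big[Q(x')-\int b(x')\nabla_ea\,dt\Big].
\end{split}
\end{equation}
In particular $|Q(x')-Q(x)|\leq\sqrt Tg_e$.

\emph{Step 2: a change of increments.} Take a simple cycle $\gamma=(x_0,\dots,x_n=x_0)$ and let $L_\gamma=\sum_{e\in\gamma}g_e$. Let $p_k$ be the sum of its first $k$ increments, and set
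\begin{equation*}
A_k=e^{-i\theta p_k}a(x_k),\qquad B_k=e^{i\theta p_k}b(x_k).
\end{equation*}
Successive differences of these sequences have moduli $|\nabla_ea|$ and $|\nabla_eb|$. After a full turn, $A_n=e^{-i\theta d(\gamma)}A_0$ and $B_n=e^{i\theta d(\gamma)}B_0$. Since $|\theta d(\gamma)|\leq1$, we have $|e^{i\theta d(\gamma)}-1|\geq|\theta d(\gamma)|/2$. The starting vertex is arbitrary, so with $\nu(x)=\|a(x)\|+\|b(x)\|>0$ we obtain
\begin{equation}
\label{holonomy}
|\theta d(\gamma)|\,\nu(x)\leq2L_\gamma\quad\text{for all }x\in\gamma .
\end{equation}

Let $\nu_e$ be the larger value of $\nu$ at the two ends of $e$, and put $\eta_e=2g_e/(|\theta|\nu_e)$. Choosing $x$ in (\ref{holonomy}) to maximize $\nu$ shows that $|d(\gamma)|\leq\sum_{e\in\gamma}\eta_e$. Thus no cycle has positive total weight for the weights $d_e-\eta_e$.

Let $\psi(x)$ be the largest weight of a walk ending at $x$, the empty walk included. It is attained on a simple path, so $0\leq\psi\leq D$. Also $\psi(x')\geq\psi(x)+d_e-\eta_e$ for every directed edge. Hence the antisymmetric increments
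\begin{equation*}
\tilde d_e=d_e+\psi(x)-\psi(x')
\end{equation*}
satisfy $|\tilde d_e|\leq\eta_e$. They have the same cycle sums as $d$, and their sum along a simple path has modulus at most $2D$. The corresponding current obeys $|\tilde J-J|\leq D$.

Write $x_e$ for the origin of $e$. Apply the first line of (\ref{counts}) to $e\in E$ and the second line to $\bar e$. This gives
\begin{equation*}
\Big|\av{\tilde Je^{i\theta J}}-\sum_Ej_e\tilde d_eQ(x_e)\Big|\leq\sum_E\eta_e\tau_e\nu_eg_e\leq\frac8{|\theta|}.
\end{equation*}

The flow $j$ is nonnegative on $E$ and has no divergence. It is therefore a sum of directed simple cycles in $E$, $j_e=\sum_{\gamma\ni e}j_\gamma$ with $j_\gamma>0$. Fix such a decomposition, and a starting vertex $x_\gamma$ on each cycle, independently of $\theta$. Summation by parts along $\gamma$ gives
\begin{equation*}
\Big|\sum_{e\in\gamma}\tilde d_eQ(x_e)-d(\gamma)Q(x_\gamma)\Big|\leq2D\sqrt TL_\gamma .
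\end{equation*}
Put $I_\gamma=i\theta d(\gamma)Q(x_\gamma)$. Since $\sum_\gamma j_\gamma L_\gamma=\sum_Ej_eg_e$, the last estimates and (\ref{energy}) imply
\begin{equation}
\label{drift}
\Big|i\theta\av{Je^{i\theta J}}-\sum_\gamma j_\gamma I_\gamma\Big|\leq9+3\Theta D\sqrt S .
\end{equation}

\emph{Step 3: response to one cycle.} The compensated counts $\tilde N_e=N_e-k_eT_{x_e}$ are centered and orthogonal, with $\av{\tilde N_e^2}=TF_e$. Define
\begin{equation*}
U_\gamma=\sum_{e\in\gamma}(\tilde N_e-\tilde N_{\bar e})/\tau_e .
\end{equation*}
From the first line of (\ref{counts}) and $\nabla_{\bar e}b=-\bar\omega_e\nabla_eb$,
\begin{equation*}
\av{U_\gamma e^{i\theta J}}=\sum_k\int\tilde A_k\,(B_{k+1}-B_k)\,dt,
\end{equation*}
where $\tilde A_k=(F_eA_k+F_{\bar e}A_{k+1})/\tau_e$ for $e=(x_k,x_{k+1})$, and $x_0=x_\gamma$. Replacing each $\tilde A_k$ by $A_0$ changes the sum by at most $L_\gamma^2$. The sum then telescopes to $(e^{i\theta d(\gamma)}-1)Q(x_\gamma)$. By (\ref{holonomy}) and $|Q|\leq\nu^2/4$, this differs from $I_\gamma$ by at most $L_\gamma^2/2$. We thus have the two bounds
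\begin{equation}
\label{two}
|I_\gamma-\av{U_\gamma e^{i\theta J}}|\leq2L_\gamma^2,\qquad|I_\gamma|\leq\Theta DT .
\end{equation}
Equations (\ref{energy}), (\ref{drift}) and (\ref{two}) hold trivially at $\theta=0$.

\emph{Step 4: selection of cycles.} Let $\bar g_e$ and $\bar L_\gamma$ be the root mean squares of $g_e$ and $L_\gamma$ over $\theta$, under the probability measure $|\mu|/\|\mu\|$. Then (\ref{energy}) holds for $\bar g_e$, and $\bar L_\gamma\leq\sum_{e\in\gamma}\bar g_e$.

Select the cycles with $\bar L_\gamma^2\leq\Theta DT$, and let $U$ be the sum of $j_\gamma U_\gamma$ over them. They carry a flow between $0$ and $j_e$ through each $e\in E$, so (\ref{pseudo}) gives $\av{U^2}\leq S/2$. Use the first bound in (\ref{two}) for the selected cycles and the second for the rest. In both cases the error, averaged over $\theta$, is at most $2\sqrt{\Theta DT}\,\bar L_\gamma$. Its sum with weights $j_\gamma$ is at most $3\sqrt{\Theta DS}$. Combining this with (\ref{drift}) and integrating against $\mu$, we find
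\begin{equation*}
|\av{Jf'(J)}-\av{Uf(J)}|\leq\|\mu\|\big(9+6\sqrt{\Theta DS}\big).
\end{equation*}
The Cauchy--Schwarz inequality gives (\ref{nonlinear}). \eop

\emph{Proof of Theorem 1.} Lemma 1 will control the distribution at scales above $D\rho^2$. Lemma 2 will control the logarithmically many scales below. Define the finite number
\begin{equation*}
M=D^{-1}\sup_y\av{|J|\,\mathbf 1_{|J-y|\leq D}} .
\end{equation*}
Cutting the line into intervals of length $D$ shows that, for smooth $\zeta$,
\begin{equation}
\label{amalgam}
\av{|J|\,|\zeta(J)|}\leq M\big(\|\zeta\|_1+D\|\zeta'\|_1\big).
\end{equation}

Fix a real even Schwartz function $K$ whose Fourier transform $\hat K$ equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $K_\ell(y)=K(y/\ell)/\ell$ and
\begin{equation*}
G_\ell(y)=\av{JK_\ell(y-J)}.
\end{equation*}
Since $|J|\leq|y|+|y-J|$,
\begin{equation}
\label{trivial}
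|G_\ell(y)|\leq C(1+|y|/\ell).
\end{equation}
A \emph{scale} will mean a number $2^kD$ with integer $k\geq0$. Let $\ell_0$ be the scale in $[D\rho^2,2D\rho^2)$.

\emph{The coarse scale.} We have $G_{\ell_0}=\av{\beta}$, where
\begin{equation*}
\beta(y)=\frac1{2\pi i}\int\chi'(\theta)\hat K(\ell_0\theta)e^{-i\theta y}d\theta .
\end{equation*}
On the support of the integrand, (\ref{chi}) remains valid with $v$ replaced by $v+\ell_0^2$. Let $\kappa=|m|/\sqrt{v+\ell_0^2}$. Direct integration gives $|\beta|\leq C(1+\kappa)$. One integration by parts gives
\begin{equation*}
|y\beta'(y)|\leq C\!\int_{|\theta|\leq1/\ell_0}\!\!(|\chi'|+|\theta\chi''|)\,d\theta\leq C(1+\kappa^2).
\end{equation*}
By (\ref{mean}) with $\alpha=1$, $1+\kappa\leq(1+\sqrt{2s})+s/\rho^2$. Use the bound on $y\beta'$ when the first of these two terms is the larger, and the bound on $\beta$ otherwise. This gives $|\beta(ye^z)-\beta(y)|\leq C(1+s)|z|+Cs/\rho^2$. Averaging over $\mathcal H$,
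\begin{equation}
\label{coarse}
\begin{split}
|G_{\ell_0}(y)|&\leq C\rho,\\
|G_{\ell_0}(ye^z)-G_{\ell_0}(y)|&\leq C(\rho^2|z|+1).
\end{split}
\end{equation}

\emph{The fine scales.} The transform of $K_1-K_2$ vanishes near zero. Hence $K_1-K_2=\Phi'$ for a Schwartz function $\Phi$ with spectrum in $[-1,1]$. For $y\neq0$ and $f(\cdot)=\Phi((\cdot-y)/\ell)$ we have
\begin{equation*}
G_\ell(y)-G_{2\ell}(y)=\av{Jf'(J)} .
\end{equation*}
Use (\ref{amalgam}) on the event $|J|\geq|y|/2$ and the decay of $\Phi$ on its complement. This gives $\av{f(J)^2}\leq C(M+1)\ell/|y|$ for $\ell\geq D$. Now apply Lemma 2 with $\Theta=1/\ell$ and $\|\mu\|\leq C$, and sum over consecutive scales. For scales $\ell\leq\ell'\leq\ell_0$ the result is
\begin{multline}
\label{fine}
|G_\ell(y)-G_{\ell'}(y)|\leq C\rho\sqrt{(M+1)\ell'/|y|}\\
+C\ln(2\rho)+C\rho\sqrt{D/\ell}.
\end{multline}

\emph{Closing the estimate.} If $|y|\leq D\rho$, then $|G_D(y)|\leq C\rho$ by (\ref{trivial}). Otherwise let $\ell'$ be the largest scale not exceeding $\min(\ell_0,|y|/\rho)$. Either (\ref{trivial}) or (\ref{coarse}) gives $|G_{\ell'}(y)|\leq C\rho$. With (\ref{fine}) we conclude that
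\begin{equation*}
\sup|G_D|\leq C\big(\rho+\sqrt{\rho M}\big).
\end{equation*}

Take a Schwartz function $K^+\geq0$ with $K^+\geq1$ on $[-1,1]$ and spectrum in $[-\frac12,\frac12]$. Since $K_D^+=K_D^+*K_D$, we have $|\av{JK_D^+(y-J)}|\leq C\sup|G_D|$. Where $Jy\leq0$ we have $|J|\leq|y-J|$, and so $|J|K_D^+(y-J)\leq C$. It follows that $M\leq C\sup|G_D|+C\leq C(\rho+\sqrt{\rho M})$, and hence
\begin{equation}
\label{M}
M\leq C\rho .
\end{equation}
For $D\leq\ell\leq|y|/2$ this gives $P(|J-y|\leq\ell)\leq4M\ell/|y|$, which is (\ref{point}). For $\ell>|y|/2$, (\ref{point}) is trivial. Averaging $-\ln P(J=y)$ gives (\ref{shannon}). \eop

\emph{Proof of Theorem 2.} Let $\varphi_w$ be the density of $wZ$ and $p$ that of $Y$. Then
\begin{equation}
\label{yp}
|y\,p(y)-\av{J\varphi_w(y-J)}|\leq C .
\end{equation}
By (\ref{amalgam}) and (\ref{M}), $|y|p(y)\leq C\rho$ for $w\geq D$. Thus
\begin{equation*}
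\Lambda[Y]=-\av{\ln(|Y|p(Y))}\geq-\ln(C\rho)\geq\Lambda_G(S)-C .
\end{equation*}
Define $\delta(r)$ as the supremum of $(\Lambda_G(S)-\Lambda[Y])^+$ over all systems with $D/w\leq r$. We have just shown that it is bounded. It remains to prove $\liminf(\Lambda[Y]-\Lambda_G(S))\geq0$ along any sequence of systems with $D/w\to0$. Passing to a subsequence, we may assume that $S$ is bounded or tends to infinity.

\emph{Bounded dissipation.} We use Rio's bound \cite{Rio,Bobkov}: a sum of independent centered variables $\xi_i$ with total variance $v>0$ can be coupled to a centered Gaussian of variance $v$ with mean square difference at most $Cv^{-1}\sum_i\av{\xi_i^4}$. Given $\mathcal H$, Lemma 1 therefore couples $J$ to a Gaussian $J_G$ of mean $m$ and variance $v$, with mean square difference at most $CD^2$. For $v=0$ this is trivial.

Still given $\mathcal H$, the variables $J+wZ$ and $J_G+wZ$ have the same first two moments. Hence $h[J_G+wZ]-h[J+wZ]$ is the relative entropy of the first with respect to the second. By joint convexity it is at most $CD^2/w^2$. The mean logarithms of their moduli differ by at most $CD/w$, because $\lambda$ is Lipschitz. Since conditioning lowers entropy,
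\begin{equation*}
\Lambda[Y]\geq h_0-\big\langle\lambda\big(m/\sqrt{v+w^2}\big)\big\rangle-CD/w .
\end{equation*}
Insert (\ref{mean}) with $\alpha=(D/w)^{1/3}$ and use the Lipschitz bound again. Concavity gives $\av{\lambda(\sqrt{s/2})}\leq\lambda(\sqrt{S/2})$, so
\begin{equation}
\label{rate}
\Lambda[Y]\geq\Lambda_G(S)-C(1+S)(D/w)^{2/3}.
\end{equation}
This settles the first case.

\emph{Large dissipation.} Let $R=\sqrt{S/2}\to\infty$. For the $n$th system, let $u_n$ be the density of $(\mathrm{sgn}\,Y,R\ln|Y|)$ on two copies of the real line. Thus $u_n(z)=|y|p(y)/R\leq C$ at $|y|=e^{z/R}$. We have $\Lambda[Y]=-\int u_n\ln u_n-\ln R$ and $\Lambda_G(S)=h_0-\ln R+o(1)$. We must therefore show that
\begin{equation}
\label{goal}
\limsup\int\Psi(u_n)\leq0,\qquad\Psi(u)=u\ln u+h_0u .
\end{equation}

\emph{Claim.} For any points $z_n$, a subsequence of $u_n(z_n+\cdot)$ converges locally uniformly to a bounded continuous function $u_*$, and $\int\Psi(u_*)\leq0$.

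Replacing $J$ by $-J$ if needed, let $z_n$ correspond to $y=e^{z_n/R}>0$, and put $\Delta=y/R$. If $w/\Delta$ is unbounded, then $p\leq1/w$ gives the limit $u_*=0$ along a subsequence. So assume that $w/\Delta$ is bounded. Then $D/\Delta\to0$ and $w/y\to0$.

Choose scales $\ell\leq\ell_0$ with $D/\ell\to0$ and $\ell/w\to0$. For fixed $\eta\in(0,1)$, let $\ell'$ be the largest scale not exceeding $\min(\ell_0,\eta\Delta)$. Eventually $\ell'\geq\ell$. By (\ref{fine}) and (\ref{M}),
\begin{equation*}
|G_\ell-G_{\ell'}|\leq\rho\,[C\sqrt\eta+o(1)]\quad\text{on }[y/2,2y].
\end{equation*}
If $\ell'=\ell_0$, the variation of $G_{\ell'}$ is controlled by (\ref{coarse}). Otherwise $\ell'>\eta\Delta/2$, and (\ref{amalgam}) gives $|G_{\ell'}'|\leq C\rho/(\eta\Delta)$. In both cases, for $y',y''\in[y/2,2y]$,
\begin{equation}
\label{equi}
\frac{|G_\ell(y')-G_\ell(y'')|}{\rho}\leq C\sqrt\eta+\frac{C|y'-y''|}{\eta\Delta}+o(1).
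\end{equation}

Next apply (\ref{amalgam}) to translates of $\varphi_w-\varphi_w*K_\ell$. This function has $L^1$ norm at most $C\ell/w$, and its derivative has $L^1$ norm at most $C/w$. With (\ref{yp}) we get
\begin{equation*}
y'p(y')=(G_\ell*\varphi_w)(y')+o(\rho)
\end{equation*}
uniformly in $y'$. Since $|G_\ell|\leq C\rho$ and $w/y\to0$, the estimate (\ref{equi}) also holds for $y'p(y')$ on $[3y/4,5y/4]$. As $\eta$ is arbitrary, the functions $u_n(z_n+\cdot)$ are asymptotically equicontinuous on compact sets. The Arzel\`a--Ascoli argument provides a continuous limit $u_*$. The density of $\xi=(Y-y)/\Delta$ has the same locally uniform limit.

Now take a real $f$ with smooth, compactly supported Fourier transform. Apply Lemma 2 to the average over $Z$ of $f((\,\cdot+wZ-y)/\Delta)$. For this function $\|\mu\|$ is bounded and $\Theta D=O(D/\Delta)\to0$. Its mean square at $J$ is at most $\av{f(\xi)^2}$. Since $J/\Delta=R+\xi-wZ/\Delta$, the left side of (\ref{nonlinear}) is $R|\av{f'(\xi)}|+O(1)$. Divide by $R$ and pass to the limit, using that $f$ and $f'$ vanish at infinity:
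\begin{equation}
\label{fisher}
\Big|\int u_*f'\Big|\leq\Big(\int u_*f^2\Big)^{1/2}.
\end{equation}
By uniform approximation of $f$ and $f'$, this extends to all smooth $f$ of compact support. It says that the Fisher information $\int(u_*')^2/u_*$ is at most one.

Let $q=\int u_*\leq1$. The case $q=0$ is trivial. Stam's inequality \cite{Stam} states that a probability density with Fisher information $I$ has entropy at least $h_0-\frac12\ln I$. Applied to $u_*/q$, for which $I\leq1/q$, it gives $\int\Psi(u_*)\leq\frac12q\ln q\leq0$. The claim is proved.

Finally, $\Psi(u_n)$ is positive only on $\Omega_n=\{u_n>e^{-h_0}\}$. For large $n$, every unit interval centered in $\Omega_n$ carries a mass bounded away from zero. Otherwise the claim would produce a continuous limit that is positive at the origin and has no mass near it. Hence $\Omega_n$ is covered by a bounded number of intervals of length two.

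Along a subsequence, we can group these intervals around a fixed number of centers $z_n^i$, so that $\Omega_n$ stays within a bounded distance of the centers and distinct centers move infinitely far apart. Points on different copies of the line count as infinitely distant. Let $u_*^i$ be the limits given by the claim. For every large $L$,
\begin{equation*}
\limsup\int\Psi(u_n)\leq\sum_i\int_{-L}^L\Psi(u_*^i).
\end{equation*}
The positive part of $\Psi(u_*^i)$ is integrable, so we may let $L\to\infty$, and the right side becomes nonpositive. Since the argument applies to every subsequence, (\ref{goal}) follows. \eop

\head{Application to a biased ring} We now prove Theorem 3(i). Take three states with clockwise rate $k_+$ and counterclockwise rate $k_-$, and let $J$ be the net number of clockwise jumps. Then $D=3$, and $J$ is a difference of independent Poisson variables. With $N=(k_++k_-)T$ and $\varepsilon=\ln(k_+/k_-)\geq0$,
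\begin{equation*}
\av{J}=N\tanh\tfrac\varepsilon2,\quad\mathrm{var}(J)=N,\quad\av{\Sigma}=\varepsilon\av{J}.
\end{equation*}
Let $N\to\infty$ at fixed $w\geq D$, adjusting $\varepsilon$ so that $\av{\Sigma}=S$. Then $Y/\sqrt N$ converges in law to $\sqrt{S/2}+Z$. Its second moment is bounded, and so is its density, because $\max_nP(J=n)\leq C/\sqrt N$. Thus $\av{\ln|Y/\sqrt N|}\to\lambda(\sqrt{S/2})$. Also $h[Y/\sqrt N]\leq h_0+\frac12\ln(1+w^2/N)$, since the Gaussian maximizes entropy at fixed variance. This proves (i).

The same maximum entropy property shows that (\ref{main}) contains the long-time TUR. Fix any network and rates with $\av{J}\neq0$, and let $T\to\infty$. Since $\mathrm{var}(J)=O(T)$ and $\lambda$ is bounded below, Chebyshev's inequality gives $\av{\ln|Y|}\geq\ln|\av{J}|-o(1)$. Hence (\ref{main}) yields
\begin{equation*}
\liminf_{T\to\infty}\av{\Sigma}\frac{\mathrm{var}(J)}{\av{J}^2}\geq2e^{-2\delta(D/w)},
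\end{equation*}
and $w\to\infty$ recovers the constant $2$.

At finite times, $\av{\ln|J|}$ cannot be traded for $\ln|\av{J}|$. Attach to a fixed biased ring a dormant state of stationary weight $1-\eta$, take $T=\eta^{-2}$, and let the exchange rates with that state tend to zero. Then $\av{J}^2/\av{\Sigma}$ is of order $1/\eta$, whereas $H[J]=O(\eta\ln(1/\eta))$.

\head{Application to a double well} To prove Theorem 3(ii), take any network and any increments. A simple cycle is a simple path plus one edge, so some simple path has increment sum $D'\geq D/2$. Let $\eta\to0$, and give each end of this path a stationary weight tending to $1/2$. Set $F_e=F_{\bar e}=1/\eta$ on the links of the path and $F_e=F_{\bar e}=\eta$ on all others. These choices define rates with detailed balance, so $\Sigma=0$.

At fixed $T$, the number $N$ of jumps along links outside the path has mean $O(\eta)$, and $|J|\leq(2N+1)D$. The chain confined to the path has a spectral gap that tends to infinity. Therefore $J$ takes the values $0$, $D'$ and $-D'$ with limiting probabilities $\frac12$, $\frac14$ and $\frac14$.

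The densities of $Y$ converge uniformly and have bounded first moments, so $h[Y]$ and $\av{\ln|Y|}$ converge as well. In the limit,
\begin{align*}
h[Y]&\leq\ln3+h_0+\ln w,\\
\av{\ln|Y|}&=\ln w+\tfrac12\lambda(0)+\tfrac12\lambda(D'/w).
\end{align*}
Since $\lambda(z)\geq\ln z-C$, this proves (ii). On no network, then, can (\ref{point}) or (\ref{main}) hold for all rates at resolutions much finer than $D$.

\head{Application to a monitored transition} Suppose that an experiment counts the net crossings of one link and that the rest of the network is hidden. Then $D=1$, and a single bar of the histogram bounds the total dissipation:
\begin{equation}
1+\av{\Sigma}\geq c\,n^2P(J=n)^2\quad\text{for every }n .
\end{equation}
This is not a consequence of the DFT and the TUR. For example, let $J$ equal $n$, $-n$ and $0$ with probabilities $\frac15$, $\frac1{10}$ and $\frac7{10}$, and let $\Sigma=(J/n)\ln2$. This law obeys the DFT. It also obeys (\ref{TUR}) for every $n$, since $29>20/\ln2$. Theorem 1 excludes it for large $n$: a peak of fixed height at $n$ costs an entropy production at least of order $n^2$, whatever the rest of the distribution.

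\head{Application to the entropy production} The entropy production is itself a current. Its quantum $D$ is the largest entropy produced along a simple path or cycle. Assume $\av{\Sigma}>0$, and let $\Sigma_G$ be the Gaussian with mean $\av{\Sigma}$ that obeys the DFT. Let $h_{\max}(S)$ be Salazar's maximum of the differential entropy over densities with mean $S$ that obey the DFT \cite{Salazar}. For $w\geq D$ and $Y=\Sigma+wZ$,
\begin{multline}
\label{sandwich}
\tfrac12\ln(4\pi e\av{\Sigma})+\av{\ln|Y|}-\av{\ln|\Sigma_G|}-\delta(D/w)\\
\leq h[Y]\leq h_{\max}(\av{\Sigma}+w^2/2).
\end{multline}
The left inequality is Theorem 2. The right one is the bound of \cite{Salazar} applied to $Y+w^2/2$, which is a sum of two independent variables that obey the DFT.

The Gaussian information $\frac12\ln(4\pi e\av{\Sigma})$ appears in \cite{Salazar} as one example below the maximum. By (\ref{sandwich}), a steady state read at resolution $w\gg D$ can fall appreciably below it only if the geometric mean of $|Y|$ falls below that of $|\Sigma_G|$.

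\head{Conclusions} In a finite continuous-time Markov steady state, dissipation limits the height of every peak in the distribution of a current, down to the resolution $D$. At resolutions much coarser than $D$, the least value of the information $\Lambda$ is that of a drifting Brownian particle, for every $\av{\Sigma}$. The TUR thus has an entropic counterpart with the same extremal system, and the upper bound of \cite{Salazar} has a lower companion that comes from the dynamics.

We have not optimized $C$. Our proof that $\delta(r)\to0$ uses compactness and gives no rate uniform in $\av{\Sigma}$, although (\ref{rate}) gives one at bounded dissipation. The quantum $D$ can also be very large in many-body systems. Theorem 3(ii) shows that a finer resolution there would require assumptions on the rates.

\end{document}
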